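\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\ta}{\tilde a}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Minimax rates for robust deep learning\\ under polynomial strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}:
We determine the minimax exponent of nonparametric regression when the strong mixing coefficients decay like $k^{-a}$ and the noise has only a conditional moment of order $r$, for all $a>0$ and $r>1$. For every uniformly H\"older class on $[0,1]^d$ with metric entropy $\epsilon^{-p+o(1)}$, the minimax squared error is
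\[
n^{-\min\left\{\frac{2\kappa}{1+\kappa p},\ \frac{a}{a+1}\right\}+o(1)},\qquad \kappa=\min\Big\{\frac12,\ \Big(1-\frac1r\Big)\frac{a}{a+1}\Big\}.
\]
On composition classes, this rate is attained by a deep ReLU network estimator that does not know $a$, and the exponent does not involve the input dimension. The main tool is a maximal inequality for exponentially many functions of a polynomially $\alpha$-mixing sequence. In fixed dimension, it gives under $\alpha$-mixing the rates that coupling gives under $\beta$-mixing, up to a factor $n^{o(1)}$. Its proof conditions alternately on the past and on the future, and compresses each conditional expectation so that it carries little information about the sample.

\section{Introduction}

With independent observations, deep neural network (DNN) estimators attain the minimax rate on classes of composition functions, and this rate does not involve the input dimension \cite{SH}. Extensions to time series assume that the strong mixing coefficients decay exponentially or subexponentially \cite{KW,KW2,KW3,KO}, or they impose a stronger condition, such as $\beta$-mixing \cite{KFK,DM} or a spectral gap \cite{AK}.

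We observe $(X_1,Y_1),\dots,(X_n,Y_n)$ from a stationary process with values in $[0,1]^d\times\R$, where
\[
Y_t=h^*(X_t)+\xi_t
\]
and $h^*$ belongs to a known class $\cG$. The law $P_X$ of $X_0$ is arbitrary and unknown. The noise may be heavy-tailed, serially dependent and dependent on the inputs. A predictor $h$ is evaluated by its excess risk for the square loss,
\[
\cE(h)=\int (h-h^*)^2\,dP_X .
\]

Kengne and Wade \cite{KW} study how the learning rate depends on the number $r$ of moments and on the mixing rate. For Lipschitz losses, $s$-smooth targets and $\alpha(k)=\overline\alpha\exp(-ck^\gamma)$, they give a bound with exponent $\frac{s}{s+d}(1-\frac1r)\frac{\gamma}{\gamma+1}$, and no lower bound. This leaves open what heavy tails and dependence really cost, and how little of either assumption deep learning needs.

For independent data, minimax rates are governed by metric entropy \cite{YB}. This remains true under a finite variance assumption \cite{LN}, and the effect of noise tails on DNN estimators is studied in \cite{FGZ}. Under polynomial $\beta$-mixing, blocks of observations can be coupled with independent blocks, which gives an entropy-based theory of empirical processes \cite{Yu,DMR95}. The closest work to ours in this direction is that of Deb and Mukherjee \cite{DM}, where the exponent $a/(a+1)$ already appears.

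Under polynomial $\alpha$-mixing this coupling is not available. The deviation bounds are polynomial \cite{Rio}, so a union bound handles only polynomially many functions. Accordingly, the results of \cite{AP,BH} restrict the bracketing numbers rather than their logarithms, and the recent entropy condition of \cite{DKMW} requires geometric mixing. For heavy-tailed $\alpha$-mixing data, \cite{LT} proves deviation bounds for median-of-means estimators, including a kernel regression estimator. None of these bounds gives the optimal rate for a DNN class, which has $\exp(n^c)$ essentially distinct elements, under polynomial $\alpha$-mixing.

This paper contains three results.
\begin{enumerate}
\item A maximal inequality under $\alpha(k)\le\overline\alpha k^{-a}$, for any $a>0$ (Theorem \ref{thm:max}). For $e^D$ bounded functions of observations that take $n^{O(1)}$ values, the expected uniform deviation is at most $n^{o(1)}(D/n)^{\min\{1/2,\,a/(a+1)\}}$. The inequality is localized, so it also gives fast rates.
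\item The exact minimax exponent for every uniformly H\"older class with entropy exponent $p>0$, every $a>0$ and every $r>1$ (Theorems \ref{thm:up} and \ref{thm:low}). The usual exponent $2/(2+p)$ is kept if and only if $r>2$ and $a\ge\max\{r/(r-2),\,2/p\}$.
\item A DNN estimator that attains this exponent on composition classes, with no condition linking $a$ to $d$ (Corollary \ref{cor:dnn}). It tolerates adversarial outliers, and a variant handles symmetric noise without moments.
\end{enumerate}

Section \ref{sec:not} sets the notations and assumptions. The general bounds are stated in Section \ref{sec:main} and applied to DNN estimators in Section \ref{sec:app}. Section \ref{sec:proofs} contains the proofs.

\section{Notations, assumptions and feedforward neural networks}\label{sec:not}

\subsection{Notations and assumptions}
\begin{itemize}
\item $x_+=\max(x,0)$, and $T_\tau y=\max(-\tau,\min(y,\tau))$ is the derivative of the Huber loss with parameter $\tau$.
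\item On $\R^M$, $\langle\cdot,\cdot\rangle$, $|\cdot|_2$ and $|\cdot|_\infty$ are the usual inner product and norms. Scalar functions act on vectors coordinatewise. We set $\Sigma_M=\{z\in[0,1]^M:\sum_i z(i)\le1\}$.
\item $\cN(\cG,\epsilon)$ is the least number of sup-norm balls of radius $\epsilon$, centered in $\cG$, that cover $\cG$.
\item $I(U;V\mid W)$ is the conditional mutual information, with natural logarithms.
\item $\alpha(\mathcal A,\mathcal B)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal A,\ B\in\mathcal B\}$. For a sequence $(Z_t)$, we write $Z_{\le t}=(Z_i)_{i\le t}$, $Z_{\ge t}=(Z_i)_{i\ge t}$ and $\alpha(k)=\sup_t\alpha(\sigma(Z_{\le t}),\sigma(Z_{\ge t+k}))$.
\end{itemize}
Fix $a,p>0$, $r\in(1,\infty)$, $\overline\alpha,F\ge1$ and $\nu\in(0,1]$.
\begin{itemize}
\item[\textbf{(A1)}] The process $(X_t,Y_t)_{t\in\Z}$ is stationary, and $\alpha(k)\le\overline\alpha k^{-a}$ for all $k\ge1$.
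\item[\textbf{(A2)}] $\E[\xi_0\mid X_0]=0$ and $\E[|\xi_0|^r\mid X_0]\le1$ almost surely.
\item[\textbf{(A3)}] Every $h\in\cG$ satisfies $\|h\|_\infty\le F$ and $|h(x)-h(x')|\le F|x-x'|_\infty^\nu$. Moreover, $\log\cN(\cG,\epsilon)\le\epsilon^{-p+o(1)}$ as $\epsilon\to0$.
\item[\textbf{(A4)}] $\log\cN(\cG,\epsilon)\ge\epsilon^{-p+o(1)}$ as $\epsilon\to0$.
\end{itemize}
The bound $1$ in \textbf{(A2)} only fixes the unit of $Y$. The exponent $\nu$ may be arbitrarily small and does not enter the rates. Let $\mathcal P$ be the set of laws of processes satisfying \textbf{(A1)} and \textbf{(A2)} with $h^*\in\cG$. Throughout,
\begin{equation}\label{eq:par}
\ta=\frac a{a+1},\quad b=(2\ta-1)_+,\quad \kappa=\min\Big\{\frac12,\Big(1-\frac1r\Big)\ta\Big\},\quad \delta_n=n^{-\frac{\kappa}{1+\kappa p}},\quad \phi_n=\max\{\delta_n^2,\,n^{-\ta}\}.
\end{equation}

\subsection{Feedforward neural networks}
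A ReLU network of depth $L$ is a composition of $L+1$ affine maps, with the map $z\mapsto z_+$ applied between consecutive ones. Let $\cH(L,N,F,S)$ be the class of networks $[0,1]^d\to[-F,F]$ with depth at most $L$, width at most $N$, and at most $S$ nonzero parameters, all in $[-1,1]$. By \cite[Lemma 5]{SH}, for $L,N,S\ge1$ and $\epsilon\le1$,
\begin{equation}\label{eq:cov}
\log\cN\big(\cH(L,N,F,S),\epsilon\big)\le C_d\,SL\log(2LN/\epsilon).
\end{equation}

\section{Excess risk bounds}\label{sec:main}

The first theorem does not require stationarity. An observation with $M$ possible values corresponds to a random basis vector of $\R^M$.

\begin{thm}\label{thm:max}
Let $Z_1,\dots,Z_n$, $n\ge2$, be random vectors in $\Sigma_M$ with $\alpha(k)\le\overline\alpha k^{-a}$ for all $k\ge1$. Set $\bar Z=\frac1n\sum_tZ_t$ and $\LL=\log(8Mn)$. For every $D\ge1$, every $\mathcal F\subset[0,1]^M$ with at most $e^D$ elements, and every $\lambda\in(0,1]$,
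\begin{equation}\label{eq:max}
\E\max_{f\in\mathcal F}\Big\{|\langle f,\bar Z-\E\bar Z\rangle|-\lambda\langle f,\E\bar Z\rangle\Big\}\le\Lambda\,\lambda^{-b}\Big(\frac Dn\Big)^{\ta},\qquad \Lambda=\exp\big(C\sqrt{\LL\log\LL}\big),
\end{equation}
where $C$ depends only on $a$ and $\overline\alpha$.
\end{thm}

If $M$ is polynomial in $n$, then $\Lambda=n^{o(1)}$. For $D\le n$, the choice $\lambda=(D/n)^{\min\{1/2,\ta\}}$ gives
\begin{equation}\label{eq:slow}
\E\max_{f\in\mathcal F}|\langle f,\bar Z-\E\bar Z\rangle|\le2\Lambda(D/n)^{\min\{1/2,\ta\}}.
\end{equation}
A first consequence concerns empirical risk minimization with a Lipschitz loss, as in \cite{KW}. No moment of $Y_0$ is needed.

\begin{cor}\label{cor:erm}
Assume \textbf{(A1)}, and let the loss $\ell(v,y)$ be $\mathcal K_\ell$-Lipschitz in $v$. Set $R(h)=\E[\ell(h(X_0),Y_0)-\ell(0,Y_0)]$. Let $\cH$ consist of at most $e^D$ functions, $1\le D\le n$, that are bounded by $F$ and constant on each of the $M$ cells of a fixed measurable partition. Then an empirical risk minimizer $\widehat h$ over $\cH$ satisfies
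\[
\E R(\widehat h)-\min_{h\in\cH}R(h)\le F\mathcal K_\ell\,\Lambda\,(D/n)^{\min\{1/2,\ta\}},
\]
with $\Lambda$ as in \eqref{eq:max} for a larger $C$.
\end{cor}

The faster rate stated in \cite{KW} rests on bounding the second moment of the excess loss by its mean. This is a Bernstein-type condition, which Lipschitz continuity alone does not provide. No result of \cite{KW} is used here.

\medskip
We now define the estimator that attains the minimax exponent. Set
\[
u_j=2^{-j},\qquad \tau_j=1+(2/u_j)^{1/(r-1)},\qquad J=\lceil(\log_2n)/(2+p)\rceil .
\]
A \emph{sieve} is a sequence $(\cH_j)_{j\ge0}$ of finite classes of functions bounded by $F$ such that $\log|\cH_j|\le u_j^{-p+o(1)}$ and every $h\in\cG$ is within $u_j/2$ of $\cH_j$ in sup-norm. A sieve exists under \textbf{(A3)}. Let $Q_n$ round each coordinate down to a multiple of $1/\lceil(2Fn)^{1/\nu}\rceil$. Each $h\in\cH_j$ is used through $h\circ Q_n$, which we still denote by $h$. For $h,h'\in\cH_j$, set
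\[
\Gamma_j(h,h')=\frac1n\sum_{t=1}^n\big(\ind_{\{h'-h>4u_j\}}-\ind_{\{h-h'>4u_j\}}\big)(X_t)\ T_{\tau_j}\Big(Y_t-\frac{h(X_t)+h'(X_t)}2\Big).
\]
This is a robust test of $h$ against $h'$, in the spirit of Birg\'e \cite{Bir}. We fit one predictor per level, and each level may correct the previous one only by a bounded amount:
\begin{equation}\label{eq:est}
\check h_j\in\argmin_{h\in\cH_j}\max_{h'\in\cH_j}\Gamma_j(h,h'),\qquad \tilde h_0=\check h_0,\qquad \tilde h_j=\tilde h_{j-1}+T_{15u_j}(\check h_j-\tilde h_{j-1}),\qquad \widehat h_n=\tilde h_J .
\end{equation}
The estimator $\widehat h_n$ does not depend on $a$, $\overline\alpha$ or $P_X$.

\begin{thm}\label{thm:up}
Under \textbf{(A3)}, for any sieve, $\ \sup_{\mathcal P}\E[\cE(\widehat h_n)]\le n^{o(1)}\phi_n$.
\end{thm}

\begin{thm}\label{thm:low}
Under \textbf{(A3)} and \textbf{(A4)}, $\ \inf_{\widehat h}\sup_{\mathcal P}\E[\cE(\widehat h)]\ge n^{-o(1)}\phi_n$, where the infimum is over all estimators.
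\end{thm}

\begin{rmrk}\hfill
\begin{enumerate}
\item We have $\kappa=1/2$ exactly when $r>2$ and $a\ge r/(r-2)$. This is the threshold in Ibragimov's central limit theorem \cite{Ib}.
\item The mixing assumption of \cite{KW} implies \textbf{(A1)} for every $a$. The rate is then $n^{-2\kappa/(1+\kappa p)+o(1)}$ with $\kappa=\min\{1/2,1-1/r\}$. So $\gamma$ does not affect the exponent, and neither does $r$ once $r\ge2$.
\item The lower bound uses Markov chains with $\beta(k)\le k^{-a}$. Hence $\alpha$-mixing and $\beta$-mixing have the same minimax exponent.
\item The factor $n^{o(1)}$ depends on $d$ and $\cG$. The lower bound uses discrete designs and serially dependent noise, so smaller models may allow faster rates. We make no claim about the cost of computing \eqref{eq:est}.
\end{enumerate}
\end{rmrk}

\section{Robust nonparametric regression with deep networks}\label{sec:app}

Let $\cG_{\rm comp}$ be the composition class of \cite{SH}. Its elements are the functions $g_l\circ\dots\circ g_0$ on $[0,1]^d$, where $g_i$ maps a cube in $[-K,K]^{d_i}$ into a cube in $[-K,K]^{d_{i+1}}$, with $d_0=d$ and $d_{l+1}=1$. Each component of $g_i$ depends on at most $t_i$ variables and has $\beta_i$-H\"older norm at most $K$. Set $\beta_i^*=\beta_i\prod_{j>i}\min(\beta_j,1)$ and $p=\max_it_i/\beta_i^*$.

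These functions satisfy the first part of \textbf{(A3)} with $\nu=\prod_i\min(\beta_i,1)$ and some $F$. By the proof of Theorem 1 in \cite{SH}, there is a constant $C$ such that each of them is within $u_j/4$ of
\[
\cH\big(C(j+1),\ Cu_j^{-p},\ F,\ C(j+1)u_j^{-p}\big).
\]
Let $\cH_j$ be a minimal $u_j/4$-net of this network class. By \eqref{eq:cov}, $(\cH_j)$ is a sieve, which also gives the entropy bound in \textbf{(A3)}. Since $T_\tau y=(y+\tau)_+-(y-\tau)_+-\tau$, the estimator \eqref{eq:est} is itself a ReLU network applied to $Q_n(x)$. It has depth $O(\log n)$ and at most $n^{p/(2+p)+o(1)}$ nonzero parameters.

If $K$ is large and $t_i\le\min(d_0,\dots,d_i)$ for all $i$, the bump functions in the proof of Theorem 3 in \cite{SH} give $\exp(c\epsilon^{-p})$ elements of $\cG_{\rm comp}$ at mutual sup-distance at least $\epsilon$. Thus \textbf{(A4)} holds. Theorems \ref{thm:up} and \ref{thm:low} now give the following result.

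\begin{cor}\label{cor:dnn}
For $\cG=\cG_{\rm comp}$ and all $a>0$, $r>1$, the DNN estimator satisfies
\[
\sup_{\mathcal P}\E[\cE(\widehat h_n)]\le n^{o(1)}\Big(\max_i n^{-\frac{2\kappa\beta_i^*}{\beta_i^*+\kappa t_i}}+n^{-\frac a{a+1}}\Big).
\]
If $K$ is large and $t_i\le\min(d_0,\dots,d_i)$ for all $i$, no estimator has a better exponent.
\end{cor}

The estimator has two further robustness properties.

\begin{prop}\label{prop:rob}
Assume \textbf{(A1)}, \textbf{(A3)} and $h^*\in\cG$.
\begin{enumerate}
\item[(i)] Assume \textbf{(A2)}. If an adversary who sees the sample replaces at most $\varepsilon n$ observations, the bound of Theorem \ref{thm:up} increases by at most $C\varepsilon^{\min\{1,\,2-2/r\}}\log n$.
\item[(ii)] Instead of \textbf{(A2)}, assume that $\xi_0$ is symmetric given $X_0$, with $P(|\xi_0|\le1\mid X_0)\ge1/2$. Take $\tau_j=2$. Then the bound of Theorem \ref{thm:up} holds with $\kappa=\min\{1/2,\ta\}$.
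\end{enumerate}
\end{prop}

Part (ii) covers the standard Cauchy and Student $t(2)$ errors.

\subsection*{Application to autoregressive models}
Let $(Y_t,U_t)$ be stationary with $\alpha(k)\le\overline\alpha k^{-a}$, where $U_t$ is a vector of covariates. Let $X_t$ be the image of $(Y_{t-1},\dots,Y_{t-l},U_t)$ under a fixed measurable map into $[0,1]^d$, such as the coordinatewise logistic function. Then $(X_t,Y_t)$ satisfies \textbf{(A1)} with constant $\overline\alpha(l+1)^a$. The upper bounds therefore apply whenever $Y_t=h^*(X_t)+\xi_t$ with $h^*\in\cG$ and noise as above. The regressors may be unbounded, and the covariates need not be Markov or $\beta$-mixing.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:max}}

The maximizer in \eqref{eq:max} has mutual information at most $D$ with the sample. We can therefore replace it, at little cost, by its conditional expectation given the past (Step 1). We would like to condition next on the future, then on the past again, and so on, because by mixing each change of direction shrinks the Euclidean fluctuations (Step 4). The obstacle is that a sequence of conditional expectations may reveal the whole sample. Steps 2 and 3 remove this obstacle by rebuilding that sequence from pieces that carry little information.

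Several ingredients are borrowed. The control of selection bias by mutual information comes from \cite{RZ,XR}, delayed prediction for mixing data from \cite{AD}, and approximation by sampling from Maurey \cite{Pi}. Alternating conditional expectations are classical; see for instance \cite{BF}. Mixing enters only through the following inequality \cite[Lemma 2.2]{DP}, which also follows from Grothendieck's inequality. If $\zeta$ and $\eta$ are bounded random vectors in a Hilbert space, measurable for $\mathcal A$ and $\mathcal B$ respectively, then
\begin{equation}\label{eq:DP}
|\E\langle\zeta,\eta\rangle-\langle\E\zeta,\E\eta\rangle|\le10\,\alpha(\mathcal A,\mathcal B)\,\|\zeta\|_\infty\|\eta\|_\infty .
\end{equation}

The following notation is local to this proof. Set $Z=(Z_1,\dots,Z_n)$, $\mu_t=\E Z_t$ and $N=\lceil\log_2n\rceil+1$. Note that $N\le\min(n,2\LL)$ and $\LL>e$. We write $x\preceq y$ if $x\le\LL^cy$ for an absolute constant $c$. For a bounded array $f=(f_1,\dots,f_n)$ of random vectors in $\R^M$, set
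\[
G(f)=\frac1n\sum_t\E\langle f_t,Z_t-\mu_t\rangle,\qquad m(f)=\frac1n\sum_t\E\langle|f_t|,Z_t+\mu_t\rangle,\qquad v(f)=\frac1n\sum_t\E|f_t-\E f_t|_2 .
\]
The functional $G$ is linear and vanishes on deterministic arrays. Since $Z_t,\mu_t\in\Sigma_M$,
\begin{equation}\label{eq:triv}
|G(f)|\le m(f)\le\frac2n\sum_t\E|f_t|_\infty,\qquad |G(f)|\le2v(f).
\end{equation}
For an integer $q\ge1$, set $(P_qf)_t=\E[f_t\mid Z_{\le t-q}]$. The conditioning is trivial if $t\le q$.

A \emph{rule} is an array with entries in $[0,1]^M$ that takes finitely many values. It may depend on $Z$ and on extra randomness. It is \emph{forward} if, for each $t$, $f_t$ and $Z$ are conditionally independent given $Z_{\le t}$. It is \emph{backward} if the same holds given $Z_{\ge t}$, and \emph{one-sided} in either case. The mixing assumption is invariant under time reversal, so each lemma below has a mirror image with past and future exchanged.

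\medskip\noindent\textbf{Step 1: Conditioning on the past.}

\begin{lem}\label{lem:proj}
If $f$ is a rule with $I(f;Z)\le D$, then $|G(f)-G(P_qf)|\le2\sqrt{m(f)\,qD/n}+qD/n$.
\end{lem}

\begin{proof}
Let $I_t=I(f_t;Z_t\mid Z_{\le t-q})$. By the chain rule, $I_t\le I(f;Z_{\le t})-I(f;Z_{\le t-q})$, so $\sum_tI_t\le qD$.

Let $Q_1$ be the law of $(f_t,Z_t,Z_{\le t-q})$. Let $Q_0$ be obtained from $Q_1$ by making $f_t$ and $Z_t$ independent given $Z_{\le t-q}$, with the same conditional marginals. The Kullback--Leibler divergence of $Q_1$ from $Q_0$ is $I_t$, so $\int(\sqrt{dQ_1}-\sqrt{dQ_0})^2\le I_t$.

Set $\varphi=\langle f_t,Z_t\rangle\in[0,1]$. Then $Q_0\varphi=\E\langle(P_qf)_t,Z_t\rangle$. The inequality $|x^2-y^2|\le2x|x-y|+(x-y)^2$ for $x,y\ge0$ and the Cauchy--Schwarz inequality give
\[
|Q_1\varphi-Q_0\varphi|\le2\sqrt{I_t\,Q_1\varphi^2}+I_t\le2\sqrt{I_t\,\E\langle f_t,Z_t\rangle}+I_t .
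\]
The terms involving $\mu_t$ in $G(f)$ and $G(P_qf)$ are equal. Average over $t$ and use the Cauchy--Schwarz inequality again.
\end{proof}

\noindent\textbf{Step 2: Compressing the conditional expectations.}

\begin{lem}\label{lem:comp}
Let $f$ be a rule with $I(f;Z)\le D$, let $g=P_qf$, and let $R\ge1$ be an integer. There is a rule $\hat g$, with each $\hat g_t$ a function of $Z_{\le t-q}$ and of randomness independent of $(f,Z)$, such that
\[
I(\hat g;Z)\le3RD,\qquad v(\hat g)\le v(g),\qquad P\Big(\big|\sqrt{\hat g_t}-\sqrt{g_t}\big|_\infty>\frac{8\LL^{3/2}}{\sqrt R}\Big)\le\frac1n\quad\text{for all }t .
\]
\end{lem}

\begin{proof}
We construct finite-valued messages $V_1,\dots,V_n$ in turn. Each $V_t$ will be a function of $Z_{\le t-q}$ and of randomness independent of $(f,Z)$.

Fix $t$, and set $W=(V_1,\dots,V_{t-1})$ and $U_0=Z_{\le t-q}$. For $0\le i<N$, let $U_{i+1}$ consist of $R$ independent draws from the conditional law of $f_t$ given $(U_i,W)$, made with fresh randomness. This uses the joint law of the variables, but not the realized value of $f$.

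Set $J_i=I(f_t;U_i\mid W)$. By data processing, $J_0\le I(f;U_0,W)\le D$. There is a nonrandom index $i^*<N$ such that
\[
J_{i^*}\le2J_{i^*+1}+D/n,
\]
since otherwise $J_0>2^{N-1}D/n\ge D$. Define $V_t=U_{i^*+1}$ and $\hat g_t=\E[f_t\mid V_1,\dots,V_t]$.

\emph{Information.} Given $(U_i,W)$, the $R$ draws are independent and each has the conditional law of $f_t$. Subadditivity of entropy gives $I(U_{i+1};U_i\mid W)\le RJ_i$. Hence
\[
I(V_t;Z\mid W)\le I(U_{i^*+1};U_{i^*}\mid W)\le RJ_{i^*}\le2R\,I(f;V_t\mid W)+RD/n .
\]
Sum over $t$, and use the chain rule on both sides. With $V=(V_1,\dots,V_n)$,
\[
I(\hat g;Z)\le I(V;Z)\le2R\,I(f;V)+RD\le3RD,
\]
because $f$ and $V$ are conditionally independent given $Z$.

\emph{Fluctuations.} For fixed $t$, set $g^i=\E[f_t\mid U_i,W]$. Then $g^0=g_t$ and $g^{i^*+1}=\hat g_t$. Given $U_0$, the variable $f_t$ is independent of $(V_1,\dots,V_t)$. So $\hat g_t=\E[g_t\mid V_1,\dots,V_t]$, and Jensen's inequality gives $v(\hat g)\le v(g)$.

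\emph{Accuracy.} Fix a coordinate, and let $\bar f^{\,i}$ be the mean of the $R$ draws in $U_{i+1}$. Conditionally on $(U_i,W)$, apply Hoeffding's relative entropy bound for $[0,1]$-valued variables \cite[Theorem 1]{Ho}. The relative entropy between Bernoulli laws with means $x$ and $y$ is at least $(\sqrt x-\sqrt y)^2$. Therefore $P(|\sqrt{\bar f^{\,i}}-\sqrt{g^i}|>y)\le2e^{-Ry^2}$ for all $y>0$, and
\[
\E\exp\Big(\frac R2\Big(\sqrt{\bar f^{\,i}}-\sqrt{g^i}\Big)^2\Big)\le3 .
\]
The integrand is convex in $g^i$. Moreover $g^{i+1}=\E[g^i\mid U_{i+1},W]$, and $\bar f^{\,i}$ is a function of $U_{i+1}$. By Jensen's inequality, the same bound holds with $g^{i+1}$ in place of $g^i$.

By Markov's inequality, these $2NM$ differences of square roots are all at most $2\sqrt{\LL/R}$ in absolute value, except with probability at most $6NMe^{-2\LL}\le1/n$. The triangle inequality along $g^0,\bar f^{\,0},g^1,\dots,g^{i^*+1}$ completes the proof.
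\end{proof}

\noindent\textbf{Step 3: Chaining the compressed rules.}
Set
\[
\theta=\frac{(a-1)_+}{2a},\qquad s(D)=\Big(\frac Dn\Big)^{\ta},\qquad \Psi(m,D)=m^\theta s(D)^{1-\theta},
\]
with $0^0=1$. Since $\theta\le1/2$ and $\ta(1-\theta)=\min\{\ta,1/2\}$,
\begin{equation}\label{eq:hom}
\Psi(xm,yD)\le\sqrt{xy}\,\Psi(m,D)\qquad\text{for }x,y\ge1 .
\end{equation}
We say that $\mathbf P(K,\varepsilon)$ holds if, for all $D\ge1$ and all one-sided rules $f$ with $I(f;Z)\le D$,
\[
|G(f)|\le K\,\Psi(m(f),D)+\varepsilon\,v(f).
\]

\begin{lem}\label{lem:chain}
Assume $\mathbf P(K,\varepsilon)$ with $K\ge1$. Let $f$ be any rule with $I(f;Z)\le D$, where $D\ge1$, and let $m\ge\max\{m(f),qD/n\}$. Then $g=P_qf$ satisfies
\[
|G(g)|\preceq K\Psi(m,D)+\varepsilon v(g).
\]
\end{lem}

\begin{proof}
Both $m$ and $s(D)$ are at least $1/n$, so $\Psi(m,D)\ge1/n$. By Lemma \ref{lem:proj},
\[
m(g)=m(f)+G(g)-G(f)\le4m .
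\]
For $w\in\{2^{-1},\dots,2^{-N}\}$, set $\chi_w(x)=\min\{(x-w)_+,w\}$. On $[0,1]$ we have $|x-\sum_w\chi_w(x)|\le1/n$. By \eqref{eq:triv}, it suffices to bound $|G(\chi_w(g))|$ for a fixed $w$.

For $0\le j\le N$, let $\hat g^j$ be given by Lemma \ref{lem:comp} with $R_j=4^j\lceil256\LL^3/w\rceil$, using independent randomness for different $j$. Let $E_t$ be the event that
\[
\Big|\sqrt{\hat g^j_t}-\sqrt{g_t}\Big|_\infty\le2^{-j-1}\sqrt w\qquad\text{for all }0\le j\le N .
\]
Then $P(E_t^c)\le(N+1)/n$. The map $y\mapsto\chi_w(y^2)$ is $4\sqrt w$-Lipschitz. So on $E_t$ we have $|\chi_w(\hat g_t^j)-\chi_w(g_t)|_\infty\le2^{1-j}w$. Also, on $E_t$, the vector $\chi_w(\hat g^j_t)$ vanishes at every coordinate where $g_t<w/4$.

Set $\Delta^0=\chi_w(\hat g^0)$, $\Delta^j=\chi_w(\hat g^j)-\chi_w(\hat g^{j-1})$ for $j\ge1$, and $\omega_j=6\cdot2^{-j}w$. Coordinatewise,
\begin{equation}\label{eq:link}
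|\Delta^j_t|\le\omega_j\ind_{\{g_t\ge w/4\}}\qquad\text{on }E_t .
\end{equation}
The arrays $f^{j,\pm}=\min\{(\pm\Delta^j/\omega_j)_+,1\}$ are forward rules, and they satisfy three bounds.
\begin{itemize}
\item The $\hat g^j$ are conditionally independent given $Z$. Hence $I(f^{j,\pm};Z)\le6R_jD\preceq4^jD/w$.
\item By \eqref{eq:link}, $m(f^{j,\pm})\le4m(g)/w+2(N+1)/n\preceq m/w$.
\item The array $\omega_jf^{j,\pm}$ is a coordinatewise function of $\hat g^j$ and $\hat g^{j-1}$, which is $1$-Lipschitz in each. Since $\E|U-\E U|_2\le2\E|U-z|_2$ for any random vector $U$ and any constant $z$, we get $\omega_jv(f^{j,\pm})\le4v(g)$.
\end{itemize}
Now $\mathbf P(K,\varepsilon)$ and \eqref{eq:hom} give
\[
\omega_j|G(f^{j,\pm})|\preceq K\omega_j\frac{2^j}w\Psi(m,D)+\varepsilon v(g)=6K\Psi(m,D)+\varepsilon v(g).
\]
On $E_t$, the sum $\sum_j\omega_j(f_t^{j,+}-f_t^{j,-})$ equals $\chi_w(\hat g^N_t)$, which is within $1/n$ of $\chi_w(g_t)$ in each coordinate. Off $E_t$, the coordinates of the sum and of $\chi_w(g_t)$ are bounded by $6$. By \eqref{eq:triv},
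\[
|G(\chi_w(g))|\preceq\sum_{j,\pm}\omega_j|G(f^{j,\pm})|+\frac1n,
\]
and the lemma follows.
\end{proof}

\noindent\textbf{Step 4: Contraction by a change of direction.}

\begin{lem}\label{lem:contr}
There is an absolute constant $c$ such that the following holds with $\Pi=\LL^c$. Let $\rho\in(0,1]$, $B=2(\overline\alpha/\rho)^{1/a}$ and $K\ge B$. Then $\mathbf P(K,\varepsilon)$ implies $\mathbf P(\Pi K,\Pi\rho\varepsilon)$.
\end{lem}

\begin{proof}
By symmetry, it suffices to consider a backward rule $f$ with $I(f;Z)\le D$. Write $m=m(f)$, $s=s(D)$ and $\Psi=\Psi(m,D)$. If $m\le Bs$, then $|G(f)|\le m\le B\Psi$ and we are done. So assume $m>Bs$, which gives $\Psi\ge s\ge1/n$.

Set $\tilde f=f-\E f$. Then $G(\tilde f)=G(f)$ and $m(\tilde f)\le3m$. Let $x$ range over the $O(\LL)$ powers of $2$ in $[1/n,2\sqrt M]$, and set
\[
f^{x,\pm}_t=(\pm\tilde f_t)_+\,\ind_{\{x/2<|\tilde f_t|_2\le x\}},\qquad \pi_x=\frac1n\sum_tP\big(x/2<|\tilde f_t|_2\le x\big).
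\]
Each $\tilde f_t$ is within $1/n$ of $\sum_x(f_t^{x,+}-f_t^{x,-})$. So it suffices to prove, for each $f'=f^{x,\pm}$, that
\begin{equation}\label{eq:goal}
|G(f')|\preceq K\Psi+\rho\varepsilon v(f).
\end{equation}
The array $f'$ is a backward rule, with $I(f';Z)\le D$ and $m(f')\le3\min\{m,\pi_x\}$. Also $x\pi_x\le2v(f)$.

If $\pi_x\le s$, then $|G(f')|\le3s$ and \eqref{eq:goal} holds. Otherwise, choose $q=\lceil(\overline\alpha/(\rho\pi_x))^{1/a}\rceil$. Then $\alpha(q)\le\rho\pi_x$ and $q\le B\pi_x^{-1/a}$. Since $D/n=s^{1+1/a}$ and $1-2\theta\le1/a$,
\[
\frac{qD}n\le Bs\Big(\frac s{\pi_x}\Big)^{1-2\theta}\le Bs\le m .
\]
Together with $\min\{m,\pi_x\}\le m^{2\theta}\pi_x^{1-2\theta}$, this gives $m(f')\,qD/n\le3B\Psi^2$. By Lemma \ref{lem:proj},
\[
|G(f')-G(P_qf')|\le5B\Psi .
\]

Since $f'$ is backward, $\zeta=\E[f'_t\mid Z]$ is a function of $Z_{\ge t}$, and $|\zeta|_2\le x$. Let $\eta$ be the unit vector along $(P_qf')_t-\E f'_t$, with $\eta=0$ if this difference vanishes. It is a function of $Z_{\le t-q}$. The left side of \eqref{eq:DP} then equals $\E|(P_qf')_t-\E f_t'|_2$. Hence
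\[
v(P_qf')\le10\,\alpha(q)\,x\le20\rho\,v(f).
\]
Lemma \ref{lem:chain}, applied to $f'$ with $3m$ in place of $m$, gives $|G(P_qf')|\preceq K\Psi+\rho\varepsilon v(f)$. This proves \eqref{eq:goal}.
\end{proof}

\noindent\textbf{Step 5: Conclusion.}
Set $y=\sqrt{\LL\log\LL}$, $\rho=e^{-y}/\Pi$ and $k=\lceil\LL/y\rceil$. By \eqref{eq:triv}, $\mathbf P(B,2)$ holds. Applying Lemma \ref{lem:contr} $k$ times gives $\mathbf P(\Pi^kB,2e^{-\LL})$. Here $\Pi^kB\le e^{Cy}$, where $C$ denotes constants that depend only on $a$ and $\overline\alpha$.

We claim that every rule with $I(f;Z)\le D$, $D\ge1$, whether one-sided or not, satisfies
\begin{equation}\label{eq:info}
|G(f)|\le K\,\Psi(m(f),D),\qquad K=e^{Cy}.
\end{equation}
Write $m=m(f)\le2$ and $s=s(D)$. If $m\le s$ or $s\ge1$, the claim follows from \eqref{eq:triv}. Otherwise $D/n\le s\le m$ and $mD/n\le2m^{2\theta}s^{2-2\theta}$. The claim then follows from Lemmas \ref{lem:proj} and \ref{lem:chain} with $q=1$, because $2e^{-\LL}v(P_1f)\le2e^{-\LL}\sqrt M\le1/n$.

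Now fix $\iota\in\{-1,1\}$. Let $\hat f$ maximize $\iota\langle f,\bar Z-\E\bar Z\rangle-\lambda\langle f,\E\bar Z\rangle$ over $\mathcal F\cup\{0\}$. The rule $(\hat f,\dots,\hat f)$ has information at most $2D$. Write $G$ and $m$ for its functionals, and $s=s(2D)$. Since $\E\langle\hat f,\E\bar Z\rangle=(m-G)/2$, the expected maximum equals
\[
\Big(\iota+\frac\lambda2\Big)G-\frac{\lambda m}2\le\frac32Km^\theta s^{1-\theta}-\frac{\lambda m}2 .
\]
The right side is positive only if $m\le(3K/\lambda)^{1/(1-\theta)}s$. As $\theta/(1-\theta)=b\le1$, it is at most $5K^2\lambda^{-b}s$. The two maxima, for $\iota=\pm1$, are nonnegative, so their sum dominates the maximum in \eqref{eq:max}. \qed

\subsection{Proof of Corollary \ref{cor:erm}}
Let $v_k=-F+2Fk/n$ for $0\le k\le n$. For a cell $c$ and $1\le k\le n$, set
\[
Z_t^\pm(c,k)=\ind_{\{X_t\in c\}}\frac{\big(\pm[\ell(v_k,Y_t)-\ell(v_{k-1},Y_t)]\big)_+}{2F\mathcal K_\ell},\qquad f_h(c,k)=\ind_{\{h\ge v_k\text{ on }c\}} .
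\]
Then $Z^\pm_t\in\Sigma_{Mn}$, and $\ell(h(X_t),Y_t)-\ell(v_0,Y_t)$ is within $2F\mathcal K_\ell/n$ of $2F\mathcal K_\ell\langle f_h,Z_t^+-Z_t^-\rangle$. The quantity $R(\widehat h)-\min_{\cH}R$ is at most twice the largest deviation of the empirical means of these loss differences from their expectations. Apply \eqref{eq:slow} to $Z^+$ and to $Z^-$. \qed

\subsection{Proof of Theorem \ref{thm:up}}
Let $n\ge4$. Write $P_n$ for the empirical measure and $P$ for the law of $(X_0,Y_0)$. The map $Q_n$ takes $M=O(n^{d/\nu})$ values, so $\Lambda=n^{o(1)}$. All the $o(1)$ terms below are uniform over $\mathcal P$ and $j\le J$. Set
\[
e_j=\E\,P_X\big(|\check h_j-h^*|>5u_j\big).
\]

\noindent\textbf{Step 1: Reduction to a single level.}
Fix $x$. Suppose that $|\check h_i(x)-h^*(x)|\le5u_i$ for all $i\le j$. Then $|\check h_i(x)-\check h_{i-1}(x)|\le15u_i$ for $1\le i\le j$, so $\tilde h_j(x)=\check h_j(x)$. If this holds for $j=J$, the error at $x$ is at most $5u_J\le5\delta_n$.

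Otherwise, let $j$ be the first index where the bound fails. The error at $x$ is at most $5u_{j-1}+\sum_{i\ge j}15u_i=40u_j$ if $j\ge1$, and at most $2F+15$ if $j=0$. Hence
\begin{equation}\label{eq:agg}
\E[\cE(\widehat h_n)]\le25\delta_n^2+(40+2F)^2\sum_{j=0}^Ju_j^2e_j .
\end{equation}

\noindent\textbf{Step 2: The tests.}
Fix $j$, and drop it from $u_j$, $\tau_j$ and $\Gamma_j$. Rounding changes $h^*$ by at most $1/(2n)\le u/2$. So there is $h^\circ\in\cH_j$ with $\|h^\circ-h^*\|_\infty\le u$. Set $A_h^\pm=\{\pm(h^\circ-h)>4u\}$, $A_h=A_h^+\cup A_h^-$ and
\[
\Xi=\max_{h\in\cH_j}\Big\{\frac u4P_X(A_h)-\Gamma(h,h^\circ)\Big\}.
\]
By the definition of $\check h_j$ and the identity $\Gamma(h^\circ,h)=-\Gamma(h,h^\circ)$,
\[
\frac u4P_X(A_{\check h_j})\le\Xi+\Gamma(\check h_j,h^\circ)\le\Xi+\max_h\Gamma(h^\circ,h)\le2\Xi .
\]
Outside $A_{\check h_j}$ we have $|\check h_j-h^*|\le5u$. Therefore
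\begin{equation}\label{eq:ej}
u^2e_j\le\min\{u^2,\ 8u\,\E\Xi\}.
\end{equation}

On $A_h^+$ we have $(h+h^\circ)/2\le h^*-u$, and on $A_h^-$ we have $(h+h^\circ)/2\ge h^*+u$. The function $T_\tau$ is odd and nondecreasing. So, with $W^\pm=T_\tau(u\pm\xi)$,
\[
\Gamma(h,h^\circ)\ge\sum_\pm P_n(\ind_{A_h^\pm}W^\pm).
\]
By \textbf{(A2)} and $u\le1$,
\begin{equation}\label{eq:drift}
\E[W^\pm\mid X]\ge u-\E\big[(|\xi|-(\tau-1))_+\mid X\big]\ge u-(\tau-1)^{1-r}=\frac u2 .
\end{equation}
It follows that
\begin{equation}\label{eq:Xi}
\Xi\le\sum_\pm\max_{h\in\cH_j}\Big\{(P-P_n)(\ind_{A_h^\pm}W^\pm)-\frac u4P_X(A_h^\pm)\Big\}.
\end{equation}

\noindent\textbf{Step 3: Bounding $\E\Xi$.}
Let $W$ be $W^+$ or $W^-$. Let $y$ range over the powers of $2$ in $[1,2\tau)$, and let $N_\tau=O(\log n)$ be their number. Split $W$ according to its sign and to the events $\{|W|\le1\}$ (for $y=1$) and $\{y/2<|W|\le y\}$ (for $y\ge2$). This gives
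\[
W=\sum_yy\,(W^{y,1}-W^{y,2}),\qquad 0\le W^{y,i}\le1,\qquad \E[W^{y,i}\mid X]\le(4/y)^r,
\]
where the last bound uses $\E[|W|^r\mid X]\le2^r$.

Let $Z_t\in\Sigma_M$ be $W^{y,i}_t$ times the basis vector indexed by $Q_n(X_t)$. It is a function of $(X_t,Y_t)$, so it inherits the mixing bound. The sets $A_h^\pm$ are unions of cells of $Q_n$. Apply Theorem \ref{thm:max} to their indicators, with $D\le n^{o(1)}u^{-p}$ and
\[
\lambda_y=\frac{u\,y^{r-1}}{8\cdot4^rN_\tau}.
\]
We have $\lambda_y\le1$, because $y\le4(2/u)^{1/(r-1)}$. Also $\sum_{y,i}y\lambda_y(4/y)^r=u/4$, so the negative terms in \eqref{eq:Xi} absorb those in \eqref{eq:max}. Consequently,
\begin{equation}\label{eq:EXi}
\E\Xi\le n^{o(1)}\Big(\frac{u^{-p}}n\Big)^{\ta}\max_y\,y\,(uy^{r-1})^{-b}\le n^{o(1)}\Big(\frac{u^{-p}}n\Big)^{\ta}\big(u^{-b}+u^{-1/(r-1)}\big).
\end{equation}
The last step holds because a power of $y$ is largest at an endpoint of $[1,4(2/u)^{1/(r-1)}]$.

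\medskip\noindent\textbf{Step 4: Expected excess risk bound.}
If $u<\delta_n$, then $u^2e_j\le\delta_n^2$. If $u\in[\delta_n,1]$, then \eqref{eq:ej} and \eqref{eq:EXi} give
\[
u^2e_j\le n^{o(1)}\Big(\frac{u^{-p}}n\Big)^{\ta}\big(u^{1-b}+u^{1-1/(r-1)}\big).
\]
Each of the two terms is a power of $u$, so it suffices to check the endpoints. At $u=1$, both equal $n^{-\ta+o(1)}$. At $u=\delta_n$ we have $u^{-p}/n=\delta_n^{1/\kappa}$. By \eqref{eq:par},
\[
\frac{\ta}\kappa\ge\max\{1,2\ta\}=1+b\qquad\text{and}\qquad\frac{\ta}\kappa\ge1+\frac1{r-1},
\]
so both terms are at most $n^{o(1)}\delta_n^2$. Since $J=O(\log n)$, the theorem follows from \eqref{eq:agg}. \qed

\subsection{Proof of Proposition \ref{prop:rob}}
(i) The adversary changes each $\Gamma_j(h,h')$, and hence $\Xi$, by at most $2\varepsilon\tau_j$. The bound \eqref{eq:ej} therefore increases by at most $C\min\{u^2,\varepsilon u^{1-1/(r-1)}\}$. If $r\ge2$, this is at most $C\varepsilon$. If $r<2$, it is largest at $u=\varepsilon^{1-1/r}$, where it equals $C\varepsilon^{2-2/r}$. Sum over $j$.

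(ii) By symmetry,
\[
\E[W^\pm\mid X]=\E[T_2(u\pm\xi)-T_2(\pm\xi)\mid X]\ge u\,P(|\xi|\le1\mid X)\ge u/2,
\]
which replaces \eqref{eq:drift}. In Step 3, apply Theorem \ref{thm:max} to the positive and negative parts of $W/2$, with $\lambda=u/16$. This gives \eqref{eq:EXi} without the term $u^{-1/(r-1)}$. Step 4 then needs only $\ta/\kappa\ge1+b$, which holds for $\kappa=\min\{1/2,\ta\}$. \qed

\subsection{Proof of Theorem \ref{thm:low}}
We combine chains with long holding times, as in \cite{DMR94}, with rare large responses, as in \cite{DLLO}. Fix $\eta\in(0,1)$, and let $n$ be large.

\medskip\noindent\textbf{Step 1: A Markov chain with a rare slow set.}
Set $c_a=(2e)^{-1/a}/a$ and $\sigma_0=\min\{1/2,c_a^a\}$. Let $P$ be a law on a finite set, and let $S$ be a subset with $P(S)=\sigma\in(0,\sigma_0]$. Set $H=c_a\sigma^{-1/a}\ge1$. Let $\pi=1/H$ on $S$ and $\pi=1$ off $S$.

Consider the following chain. From $z$, with probability $\pi(z)$, it makes a fresh draw from $P^\sharp=\pi P/\!\int\pi\,dP$. Otherwise it stays at $z$. The law $P$ is invariant, and we use the stationary version of the chain.

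Since $P^\sharp\ge P$ off $S$, the total variation distance between $P^\sharp$ and $P$ is at most $\sigma$. Every row of the transition matrix dominates $P^\sharp/H$, so each step contracts total variation by the factor $1-1/H$. For a stationary Markov chain, $\beta(k)$ is the mean total variation distance between the $k$-step law and $P$. Separating starting points in $S$ from the others, we get
\[
\alpha(k)\le\beta(k)\le2\sigma(1-1/H)^{k-1}\le2e\sigma e^{-k/H}\le2e\sigma(aH/k)^a=k^{-a}.
\]
So \textbf{(A1)} holds. Count the first observation as a fresh draw. Among $n$ observations, the expected number of fresh draws that fall in $S$ is
\[
\sigma+(n-1)\frac\sigma H\le\mathsf N(\sigma):=\sigma+\frac{n\sigma^{1/\ta}}{c_a}.
\]

\noindent\textbf{Step 2: The term $n^{-\ta}$.}
By \textbf{(A4)}, $\cG$ contains at least $\exp(n^{\eta p/2})$ functions at mutual distance greater than $n^{-\eta}$. By the pigeonhole principle, two of them satisfy $|h_1(0)-h_2(0)|\le n^{-2}$. They also satisfy $|h_1(x_1)-h_2(x_1)|>n^{-\eta}$ at some point $x_1\ne0$.

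For $i=1,2$, define $P_i$ as follows. With probability $\sigma$, $(X,Y)=(x_1,h_i(x_1))$. Otherwise $X=0$, and $Y=h_1(0)\pm\frac12$ with conditional probabilities $\frac12\pm(h_i(0)-h_1(0))$. Then \textbf{(A2)} holds with $h^*=h_i$.

Use Step 1 with $S=\{X=x_1\}$ and $\sigma=cn^{-\ta}$, where $c$ is small enough that $\mathsf N(\sigma)\le1/4$. Couple the two chains so that they have the same inputs. The samples can be made to differ only if $S$ is visited or a sign differs, which has probability at most $1/4+1/n$. By Le Cam's two-point bound \cite[Theorem 2.2]{Ts}, the minimax risk is at least $c'n^{-\ta-2\eta}$.

\medskip\noindent\textbf{Step 3: A shattered set in a small ball.}
Set $\delta=\delta_n$ and $\epsilon=\delta^{1+\eta}$. By \textbf{(A3)} and \textbf{(A4)}, $\cG$ contains $\exp(\epsilon^{-p+o(1)})$ functions at mutual distance greater than $9\epsilon$, and it is covered by $\exp(\delta^{-p+o(1)})$ balls of radius $\delta$. So one ball, with center $h_0$, contains $\exp(\epsilon^{-p+o(1)})$ of these functions. By the H\"older condition, they remain more than $8\epsilon$ apart on a grid with $M=\epsilon^{-O(1)}$ points.

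Recall that a class $\epsilon$-shatters $x_1,\dots,x_k$ if there are levels $c_1,\dots,c_k$ and functions $h_\omega$ in the class, indexed by $\omega\in\{-1,1\}^k$, with $\omega_i(h_\omega(x_i)-c_i)\ge\epsilon$ for all $i$. We use the following result of \cite{ABCH}; see also \cite[Theorem 12.8]{AB}. If a class of $[-F,F]$-valued functions on $M$ points does not $\epsilon$-shatter $k+1$ points, then it is covered by $\exp(C_F(k+1)\log^2(2M/\epsilon))$ balls of radius $4\epsilon$.

Each such ball contains at most one of our functions. So there are $k\ge\epsilon^{-p+o(1)}$ points $x_1,\dots,x_k$ that are $\epsilon$-shattered by functions $h_\omega\in\cG$ with $\|h_\omega-h_0\|_\infty\le\delta$.

\medskip\noindent\textbf{Step 4: The term $\delta_n^2$.}
Take $\sigma=\sigma_0$ if $\kappa=1/2$, and $\sigma=(2\delta)^{r/(r-1)}$ otherwise. Set $y=\sigma^{-1/r}/2$. For large $n$, we have $\sigma\le\sigma_0$ and $\delta\le\sigma y\le1/2$.

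For $\|h-h_0\|_\infty\le\delta$, define $P_h$ as follows. The input $X$ is uniform on $\{x_1,\dots,x_k\}$. Given $X$,
\[
Y=h_0(X)\ \text{ with probability }1-\sigma,\qquad Y=h_0(X)\pm y\ \text{ with probability }\frac\sigma2\Big(1\pm\frac{(h-h_0)(X)}{\sigma y}\Big).
\]
Then $\E[Y\mid X]=h(X)$, and the conditional $L^r$ norm of the noise is at most $1/2+\delta\le1$. Use Step 1 with $S=\{Y\ne h_0(X)\}$. For $h=h_\omega$, the resulting law belongs to $\mathcal P$.

The chains for $h$ and $h_0$ differ only in the law of the sign attached to a fresh draw in $S$. Each such sign contributes at most $(\delta/(\sigma y))^2$ to the Kullback--Leibler divergence. Revealing the times of the fresh draws can only increase this divergence. By the chain rule, the divergence of the sample under $h$ from the sample under $h_0$ is thus at most
\[
\mathsf N(\sigma)\Big(\frac\delta{\sigma y}\Big)^2\le C(1+n\delta^{1/\kappa})=C(1+\delta^{-p})=o(k).
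\]

By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Ts}, there are at least $2^{k/8}$ sign vectors at mutual Hamming distance at least $k/8$. The corresponding functions $h_\omega$ are at mutual squared $L^2(P_X)$ distance at least $\epsilon^2/2$. By Fano's inequality, the minimax risk is at least $c\epsilon^2=c\,\delta_n^{2+2\eta}$.

Since $\eta$ is arbitrary, Steps 2 and 4 prove the theorem. \qed

\end{document}
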